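# The Inequalities of Constraint Complexity

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Sharing a Description: An Example
3. Preliminaries
4. The Profiles of Samples
5. Two Small Cases
6. The Distance from Subadditivity
7. Conclusion
8. References

## Abstract

This paper studies the constraint complexity of a set of examples, the length of the shortest program consistent with the set. For any fixed number of examples of length $n$, and for programs with no time bound, we determine which values the complexities of all the subsets can take together, up to an additive $O(\log n)$. The answer is an explicit finite union of polyhedral cones. It follows from a rule for combining programs that improves on concatenation, and from a lower bound showing that no further rule exists. For three examples there is exactly one inequality beyond monotonicity and subadditivity. For four or more, the region is not convex. Every monotone subadditive function is within a factor of two of the region, and two is the best factor that works for all numbers of examples.

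## 1. Introduction

This paper is about the information that examples carry about a function. In [Natarajan 1987], that information is measured by the *constraint complexity* $G(S)$ of a set $S$ of examples, the length of the shortest program consistent with $S$. Two principles are used there to compare complexities. A program for a set of examples also serves every subset (Proposition 2 of that paper). And a program can be extended to further examples by appending a description of them (Proposition 3). In general form these principles are *monotonicity* and *subadditivity*. We ask how far they can be improved.

Fix a number $m$ of examples, each of length $n$. The complexities of the $2^m$ subsets form a vector, which we call the *profile* of the examples. Our main theorem describes the possible profiles for every fixed $m$, up to an additive $O(\log n)$, when programs have no time bound. It therefore settles which inequalities hold among these complexities to that precision.

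We start from three examples for which concatenating programs is wasteful, and extract a general rule for combining programs. We then prove the matching lower bound. Given prescribed lengths for the programs of some subsets, we construct examples that have programs of those lengths, and for which no program does appreciably better than the rule. The programs in this construction run in polynomial time, while the lower bound applies to all programs.

The resulting region is a finite union of rational polyhedral cones, so it is decidable whether a given rational linear inequality is valid. For three examples the region is cut out by monotonicity, subadditivity and the inequality

$$2G(123)+G(1)+G(2)+G(3)\le 2\big(G(12)+G(13)+G(23)\big),$$

where $G(12)$ is the complexity of the first two examples, and so on. For four or more examples the region is not convex, and no system of linear inequalities describes it. Finally we measure its distance from the cone of monotone subadditive functions. The worst case over all $m$ is a factor of exactly two. The difference disappears if each of the $m$ examples is replaced by a group of $m+1$ examples.

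Earlier work on this measure deals mainly with two examples, or with examples of a special form. The two examples $(x,y)$ and $(y,x)$ cost no more than the harder of them, up to a logarithmic term [Bennett et al. 1998]. The same holds for a bounded number of examples with a common output [Muchnik 2002]. For two arbitrary examples, the constraint complexity is not determined by the Kolmogorov complexities of the four strings and their tuples [Muchnik & Vereshchagin 2011]. The corresponding question for the Kolmogorov complexities of subtuples of strings has been studied extensively. Its linear inequalities are those of Shannon entropy [Hammer et al. 2000], and the cone they define is not polyhedral for four or more strings [Matúš 2007]. We know of no earlier description of the profiles of constraint complexity for three or more examples.

Several of our tools are borrowed. The upper bound uses the fingerprints of [Muchnik 2002], combined in the manner of [Slepian & Wolf 1973]; see [Zimand 2017] for the algorithmic form of that theorem. The lower bound hides outputs behind independent random keys of prescribed lengths. This idea comes from [Hirahara 2022], where it is used with one-bit outputs to prove that the time-bounded problem of [Ko 1991] is NP-hard under randomized reductions. With long outputs, partial knowledge of several keys can replace full knowledge of one. The work in our lower bound lies in determining exactly when this happens.

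## 2. Sharing a Description: An Example

This section is informal. Its assertions follow from the theorems of Section 4.

Consider three examples $(x_i,y_i)$, each of complexity $L$. Suppose that each pair of them is served by a program $p_{ij}$, also of length $L$. Any two of these programs serve all three examples, at a cost of $2L$.

We can do better. The program $p_{12}$ is a shortest description of $y_1$ given $x_1$. So to someone holding $x_1$, the strings $p_{12}$ and $y_1$ carry the same information. A fingerprint of $p_{12}$ of length $L/2$ then removes half the uncertainty about $y_1$, and a fingerprint of $p_{13}$ removes the other half. Each fingerprint serves two examples at once. Three fingerprints suffice, at a cost of $3L/2$.

In general, a program for a set $A$ is longer than the shortest program for one example $i$ in $A$. The excess is $G(A)-G(i)$, and that many bits of a fingerprint may be of no use to example $i$. A fingerprint of length $r$ is thus worth $r-G(A)+G(i)$ bits to the example, when this number is positive. The example is served once it has collected $G(i)$ bits. We will show that this accounting is both sound and complete.

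## 3. Preliminaries

Let $\Sigma=\{0,1\}$, $[m]=\{1,\dots,m\}$ and $a^+=\max(a,0)$. Logarithms are to base two. Fix an optimal universal program $U$ that simulates other programs with at most polynomial slowdown. For a set $S$ of examples,

$$G(S)=\min\{|z| : U(z,x)=y \text{ for all } (x,y)\in S\}.$$

For a single example $(x,y)$ this is the conditional Kolmogorov complexity $K(y\mid x)$.

A *sample* of size $m$ and length $n\ge2$ is a list of examples $(x_1,y_1),\dots,(x_m,y_m)$ in $\Sigma^n\times\Sigma^n$ with distinct $x_i$. Its *profile* is the function

$$g(T)=G(\{(x_i,y_i): i\in T\}),\qquad T\subseteq[m].$$

Throughout, $m$ is fixed, and constants in $O(\cdot)$ may depend on $m$ and $U$. We write $g(i)$ for $g(\{i\})$, $g(12)$ for $g(\{1,2\})$, and so on.

All functions on the subsets of $[m]$ are taken to vanish on the empty set. Such a function $\varphi$ is *monotone* if $\varphi(A)\le\varphi(B)$ whenever $A\subseteq B$. It is *subadditive* if $\varphi(A\cup B)\le\varphi(A)+\varphi(B)$ for all $A,B$. Every profile is monotone.

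The next definitions formalize the accounting of Section 2.

Let $\mathcal A$ be a family of nonempty subsets of $[m]$ that contains all singletons, and let $\mathcal A_i=\{A\in\mathcal A:i\in A\}$. A *cost function* is a map $c:\mathcal A\to[0,\infty)$ with $c(i)\le c(A)$ whenever $A\in\mathcal A_i$. We regard a monotone function as a cost function on all the nonempty sets.

An *allocation* for $T\subseteq[m]$ is a choice of real numbers $r_A\ge0$, $A\in\mathcal A$, such that

$$\sum_{A\in\mathcal A_i}\big(r_A-c(A)+c(i)\big)^+\ \ge\ c(i)\qquad\text{for every } i\in T. \tag{1}$$

Let $c^*(T)$ be the least total $\sum_A r_A$ of an allocation for $T$.

The function $c^*$ is monotone. If some sets of $\mathcal A$ cover $T$, we obtain an allocation by putting $r_A=c(A)$ on those sets and zero elsewhere. In particular $c^*(A)\le c(A)$ for $A\in\mathcal A$. Our region is

$$\Gamma_m=\{\varphi:\ \varphi \text{ is monotone and } \varphi(T)\le\varphi^*(T)\text{ for all }T\subseteq[m]\}.$$

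By the remark on covers, every $\varphi\in\Gamma_m$ is subadditive and equals $\varphi^*$.

We also need a dual expression for $c^*$. For $J\subseteq\mathcal A_i$ put

$$b_i(J)=c(i)+\sum_{A\in J}\big(c(A)-c(i)\big).$$

Note that $b_i(J)\ge c(A)$ for each $A\in J$, and that adding $\{i\}$ to $J$ does not change $b_i(J)$. A *plan* for $T$ is a choice, for each $i\in T$, of a family $J_i\subseteq\mathcal A_i$ containing $\{i\}$. A *weighting* of the plan is a choice of numbers $\lambda_i\ge0$, $i\in T$, such that

$$\sum_{i:\,A\in J_i}\lambda_i\le1\qquad\text{for every }A\in\mathcal A.$$

Since $\{i\}\in J_i$, every $\lambda_i$ is at most 1.

**Lemma 1:** For every cost function $c$ and every $T$,

$$c^*(T)=\min_{\text{plans}}\ \max_{\text{weightings}}\ \sum_{i\in T}\lambda_i\,b_i(J_i).$$

**Proof:** The left side of (1) is the largest sum of the terms $r_A-c(A)+c(i)$ over a subfamily of $\mathcal A_i$. The term for $\{i\}$ is $r_{\{i\}}\ge0$, so it may always be included. Hence $r$ is an allocation if and only if, for some plan,

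$$\sum_{A\in J_i}r_A\ge b_i(J_i)\qquad\text{for all } i\in T.$$

For a fixed plan, minimizing $\sum r_A$ is a feasible and bounded linear program. Its dual is the maximum over weightings. •

The weightings of a plan form a rational polytope that does not depend on $c$, and the maximum is attained at one of its vertices. This has three consequences.

(a) $c^*(i)=c(i)$.

(b) Scaling $c$ by a positive number scales $c^*$ by the same number. Changing each value of $c$ by at most $\delta$ changes $c^*$ by $O(\delta)$.

(c) $\Gamma_m$ is a finite union of rational polyhedral cones, which can be listed given $m$. To obtain one of the cones, choose a vertex $\lambda$ for each $T$ and each plan for $T$. Then impose monotonicity and all the linear inequalities $\varphi(T)\le\sum_i\lambda_ib_i(J_i)$, with $b_i$ computed from $\varphi$.

Besides linear programming duality and the minimax theorem, we use three published results.

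*Symmetry of information* [Zvonkin & Levin 1970]. For strings of length $O(n)$,

$$K(y\mid x)+K(p\mid x,y)=K(p,y\mid x)+O(\log n).$$

*Finner's inequality* [Finner 1992]. Let $k_A$, $A\in\mathcal A$, be independent random variables. Let $w_i\ge0$ be a function of those $k_A$ with $A\in J_i$. Let $\lambda_i\ge0$ satisfy $\sum_{i:A\in J_i}\lambda_i\le1$ for all $A$. Then, with the convention $0^0=1$,

$$\mathbf E\prod_i w_i^{\lambda_i}\le\prod_i(\mathbf E\,w_i)^{\lambda_i}.$$

*Hoffman's bound* [Hoffman 1952]. For each finite system of homogeneous linear inequalities there is a constant $C$ with the following property. A vector that violates each inequality by at most $\delta$ lies within distance $C\delta$ of a solution.

## 4. The Profiles of Samples

### 4.1 An Upper Bound

The following lemma is a form of the theorem of [Muchnik 2002] for several conditions. We include a proof, which follows the method of [Musatov et al. 2011].

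**Lemma 2:** Let $p$ be a string of length at most $n$, let $z_1,\dots,z_m$ be strings, and let $r\ge0$ be an integer. There is a string $u$ of length at most $r$ such that

$$K(p\mid z_i,u)\le\big(K(p\mid z_i)-r\big)^++O(\log n)\qquad\text{for all } i.$$

**Proof:** If $r\ge n$, take $u=p$. Otherwise put $t=n+4$ and $D=mt$. Consider functions $h_1,\dots,h_D$ from the strings of length at most $n$ to $\Sigma^n$. For $B\subseteq\Sigma^\rho$, call a string $p'$ *bad for $B$* if the $\rho$-bit prefix of $h_s(p')$ lies in $B$ for at least $t$ values of $s$.

We claim that the functions can be chosen so that, whenever $0\le\rho\le n$ and $|B|\le2^\rho/(8m)$, fewer than $2^\rho$ strings are bad for $B$. Choose them uniformly at random. For a fixed $B$, distinct strings are bad independently, each with probability at most $\binom Dt(8m)^{-t}\le2^{-t}$. So the claim fails with probability at most

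$$\sum_{\rho\ge0}2^{2^\rho}\,2^{(n+1)2^\rho}\,2^{-t2^\rho}=\sum_{\rho\ge0}4^{-2^\rho}<1.$$

Fix the first suitable choice. It can be computed from $n$.

Let $d_i=K(p\mid z_i)$, and let $\rho_i=\min(r,\ d_i-\lceil a\log n\rceil)$ for a large constant $a$. If $\rho_i<0$, then $d_i=O(\log n)$ and any $u$ serves condition $i$. Consider the remaining $i$.

There are fewer than $D2^{d_i+1}$ pairs $(p',s)$ with $|p'|\le n$, $K(p'\mid z_i)\le d_i$ and $s\in[D]$. Sort them by the $\rho_i$-bit prefix of $h_s(p')$. Let $B_i$ consist of the prefixes that receive at least $16mD\,2^{d_i-\rho_i}$ pairs. Then $|B_i|\le2^{\rho_i}/(8m)$.

Given $z_i,n,d_i,\rho_i$, we can enumerate the pairs, hence $B_i$, hence the strings bad for $B_i$. Each bad string therefore has complexity at most $\rho_i+O(\log n)$ given $z_i$, with a constant independent of $a$. For large $a$ this is less than $d_i$. So $p$ is not bad for $B_i$.

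Each $i$ thus excludes fewer than $t$ values of $s$. Some $s\in[D]$ remains for which the $\rho_i$-bit prefix of $h_s(p)$ lies outside $B_i$ for every $i$ under consideration. Let $u$ be the $r$-bit prefix of $h_s(p)$. Given $z_i$ and $u$, describe $p$ by $n,d_i,\rho_i$ and the position of $(p,s)$ among the enumerated pairs with the same prefix. This takes $d_i-\rho_i+O(\log n)$ bits, as required. •

**Theorem 1:** The profile $g$ of every sample of size $m$ and length $n$ satisfies

$$g(T)\le g^*(T)+O(\log n)\qquad\text{for all }T\subseteq[m].$$

**Proof:** Take an optimal allocation for $T$ and round its entries up to integers. This adds $O(1)$ to the total. All values of $g$, and hence all entries, are $O(n)$.

For each nonempty $A$, let $p_A$ be a shortest program for the examples in $A$. If $i\in A$, then $y_i$ is computable from $p_A$ and $x_i$, so $K(p_A,y_i\mid x_i)\le g(A)+O(1)$. Symmetry of information gives

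$$K(p_A\mid x_i,y_i)\le g(A)-g(i)+O(\log n). \tag{2}$$

List the nonempty sets as $A_1,\dots,A_N$. We choose strings $u_1,\dots,u_N$ in turn, and write $z_{i,j}=(x_i,u_1,\dots,u_j)$. The string $u_j$ is given by Lemma 2 for the program $p_{A_j}$, the length $r_{A_j}$, and the conditions $z_{1,j-1},\dots,z_{m,j-1}$.

Fix $i\in T$ and put $e_j=K(y_i\mid z_{i,j})$. Put $a_j=(r_{A_j}-g(A_j)+g(i))^+$ if $i\in A_j$, and $a_j=0$ otherwise. We claim that

$$e_j\le(e_{j-1}-a_j)^++O(\log n). \tag{3}$$

This is clear when $a_j=0$. Otherwise write $A=A_j$. By describing first $y_i$ and then $p_A$, we obtain from (2)

$$K(p_A\mid z_{i,j-1})\le e_{j-1}+g(A)-g(i)+O(\log n).$$

The choice of $u_j$ then gives $K(p_A\mid z_{i,j})\le(e_{j-1}-a_j)^++O(\log n)$. Since $y_i$ is computable from $p_A$ and $x_i$, (3) follows.

Now $e_0=g(i)+O(1)$, and $\sum_ja_j\ge g(i)$ by (1). Applying (3) a constant number of times gives $e_N=O(\log n)$.

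Our program for $T$ contains:

(a) the strings $u_1,\dots,u_N$ and their lengths;

(b) for each $i\in T$, a program of length $O(\log n)$ that computes $y_i$ from $z_{i,N}$;

(c) for each pair of distinct $i,i'\in T$, a position at which $x_i$ and $x_{i'}$ differ, with their bits at that position.

On input $x_i$ it finds $i$ from (c), and then computes $y_i$ from (a) and (b). Its length is at most $g^*(T)+O(\log n)$. •

### 4.2 A Matching Lower Bound

Let $L\ge2$ be an integer, and let $c$ be a cost function on $\mathcal A$ with values in $\{1,\dots,L\}$. Represent the field $F$ of $2^L$ elements by $L$-bit strings. Regard shorter strings as elements of $F$ by padding with zeros. We draw a random sample as follows.

**Construction**

(a) For each $A\in\mathcal A$, draw a *key* $k_A$ uniformly from $\Sigma^{c(A)}$. For each $i$, draw a *value* $v_i$ uniformly from $\Sigma^{c(i)}$. These choices are independent.

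(b) For each $i$ and $A\in\mathcal A_i$, independently draw a polynomial $P_{iA}$ over $F$ of degree less than $L$. It is uniform subject to the condition that the first $c(i)$ bits of $P_{iA}(k_A)$ equal $v_i$.

(c) Let $x_i$ be a self-delimiting encoding of $i$, $L$, $c(i)$, the polynomial defining $F$, and the pairs $(A,P_{iA})$ for $A\in\mathcal A_i$. Let $y_i=v_i$. Pad all the $x_i$ and $y_i$ with zeros to a common length $n=O(L^2)$.

A program containing the name of $A$ and the key $k_A$ serves every example in $A$. It evaluates one polynomial, keeps the first $c(i)$ bits, and pads them. It runs in polynomial time and has length $c(A)+O(1)$.

We must now bound what any other program can achieve. Write $k_J$ for the tuple $(k_A)_{A\in J}$. The next lemma says, roughly, that success on example $i$ requires $b_i(J)$ bits of knowledge about $k_J$ for some $J$.

**Lemma 3:** Fix $i$ and a partial function $f$ on strings. Let $q(k)$ be the probability that $f(x_i)=y_i$, given the keys $k$. Let $N=|\mathcal A_i|$. There are functions $w_J(k_J)$ with values in $[0,1]$, one for each $J\subseteq\mathcal A_i$, such that

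$$q(k)\le\sum_Jw_J(k_J)\ \text{ for all }k,\qquad\text{and}\qquad\mathbf E\,w_J\le2L^N\,2^{-b_i(J)},$$

where the expectation is over uniform keys.

**Proof:** Only the keys indexed by $\mathcal A_i$ affect $q$, so we ignore the others. Put $Y=2^{c(i)}$. For a tuple $P=(P_A)_{A\in\mathcal A_i}$ of polynomials of degree less than $L$, let $H_A(\kappa)$ be the first $c(i)$ bits of $P_A(\kappa)$. Write $\mathbf E_P$ for expectation over uniform, unconditioned $P$. Under this distribution the functions $H_A$ are independent, and each takes independent uniform values at any $L$ distinct points.

Let $\nu$ be any probability distribution on key tuples. Define

$$Z(P,v)=\sum_k\nu(k)\prod_{A\in\mathcal A_i}\big(Y\cdot\mathbf 1[H_A(k_A)=v]\big),\qquad \beta=\max_{J\ne\emptyset,\ \kappa}Y^{|J|}\,\nu(k_J=\kappa).$$

The product is the density, relative to uniform $P$, of the polynomials in $x_i$ given the keys $k$ and the value $v_i=v$. For each $P$, the function $f$ outputs at most one value. Hence

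$$\sum_k\nu(k)q(k)\le\frac1Y\,\mathbf E_P\max_vZ(P,v). \tag{4}$$

We bound the maximum by a high moment, as is usual for upper tails [Janson et al. 2004]. Draw $k^1,\dots,k^L$ independently from $\nu$. Let $R_s$ be the set of those $A$ for which $k^s_A$ equals one of $k^1_A,\dots,k^{s-1}_A$. If $k_A^1,\dots,k_A^L$ take $d$ distinct values, then $H_A$ equals $v$ at all of them with probability $Y^{-d}$, and $A$ belongs to exactly $L-d$ of the sets $R_s$. Expanding the power therefore gives

$$\mathbf E_P\,Z(P,v)^L=\mathbf E\prod_{s=1}^LY^{|R_s|}.$$

Condition on $k^1,\dots,k^{s-1}$. For nonempty $J$, the event $R_s=J$ confines $k^s_J$ to at most $(L-1)^{|J|}$ values. Each has probability at most $\beta Y^{-|J|}$. So the conditional expectation of $Y^{|R_s|}$ is at most

$$1+\beta\sum_{J\ne\emptyset}(L-1)^{|J|}\le1+\beta L^N.$$

It follows that $\mathbf E_PZ(P,v)^L\le(1+\beta L^N)^L$. Since $Y\le2^L$,

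$$\mathbf E_P\max_vZ(P,v)\le\Big(\sum_v\mathbf E_PZ(P,v)^L\Big)^{1/L}\le2(1+\beta L^N).$$

Together with (4), this shows that for every $\nu$,

$$\sum_k\nu(k)q(k)\le\frac2Y+2L^N\max_{J\ne\emptyset,\ \kappa}Y^{|J|-1}\nu(k_J=\kappa). \tag{5}$$

Now consider the finite game in which the maximizing player chooses $k$, the minimizing player chooses $(J,\kappa)$ with $J\neq\emptyset$, and the payoff is

$$q(k)-2L^NY^{|J|-1}\mathbf 1[k_J=\kappa].$$

By (5) its value is at most $2/Y$. The minimax theorem gives a distribution $\pi$ on the pairs $(J,\kappa)$ such that, for all $k$,

$$q(k)\le\frac2Y+\sum_{J\ne\emptyset}2L^NY^{|J|-1}\pi(J,k_J).$$

Let $w_\emptyset$ be the first term on the right and $w_J$ the term indexed by $J$, each truncated at 1. The inequality survives truncation because $q\le1$. We have $w_\emptyset\le2\cdot2^{-b_i(\emptyset)}$. For nonempty $J$, since $\sum_\kappa\pi(J,\kappa)\le1$,

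$$\mathbf E\,w_J\le2L^N\,Y^{|J|-1}\prod_{A\in J}2^{-c(A)}=2L^N2^{-b_i(J)}.\qquad\bullet$$

**Theorem 2:** Let $c$ be a cost function on $\mathcal A$ with values in $\{1,\dots,L\}$, where $L\ge2$. There is a sample of size $m$ and length $O(L^2)$ whose profile $g$ satisfies:

(a) $g(A)\le c(A)+O(1)$ for all $A\in\mathcal A$, by programs that run in polynomial time;

(b) $g(T)\ge c^*(T)-O(\log L)$ for all $T\subseteq[m]$.

**Proof:** Every outcome of the construction satisfies (a).

For (b), fix a nonempty set $T$ and a program $z$. Apply Lemma 3 to the partial function $U(z,\cdot)$ and to each $i\in T$, obtaining functions $q_i$ and $w_{i,J}$. Given the keys, the examples are independent. Hence

$$\Pr[z\text{ is consistent with the examples in }T]=\mathbf E\prod_{i\in T}q_i\le\sum_{(J_i)_{i\in T}}\mathbf E\prod_{i\in T}w_{i,J_i}.$$

Consider one term of the sum. Adding $\{i\}$ to each $J_i$ gives a plan with the same numbers $b_i(J_i)$. By Lemma 1, this plan has a weighting $\lambda$ with $\sum_i\lambda_ib_i(J_i)\ge c^*(T)$. Both $w_{i,J_i}$ and $\lambda_i$ lie in $[0,1]$, so $w_{i,J_i}\le w_{i,J_i}^{\lambda_i}$. Finner's inequality now gives

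$$\mathbf E\prod_{i\in T}w_{i,J_i}\le\prod_{i\in T}(\mathbf E\,w_{i,J_i})^{\lambda_i}\le\big(2L^{2^m}\big)^m\,2^{-c^*(T)}.$$

The number of terms is bounded by a function of $m$. So there is a constant $a$ such that each program is consistent with the examples in $T$ with probability at most $L^a2^{-c^*(T)}$.

Fewer than $2^{s+1}$ programs have length at most $s$. Taking $s=c^*(T)-a\log L-m-2$, the probability that $g(T)\le s$ is at most $2^{-m-1}$. Summing over $T$, we find that (b) holds with probability at least $1/2$. •

### 4.3 The Characterization

The two bounds together give our main result.

**Theorem 3:** Fix $m$.

(a) The profile of every sample of size $m$ and length $n$ is within $O(\log n)$ of a member of $\Gamma_m$.

(b) Let $\varphi\in\Gamma_m$, and let $L\ge2$ be an integer with $\varphi([m])<L$. Then $\varphi$ is within $O(\log L)$ of the profile of a sample of size $m$ and length $O(L^2)$. This part also holds if programs are restricted to a sufficiently large polynomial time bound.

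**Proof:** (a) Let $g$ be the profile. For each $T$ and each plan, choose a vertex weighting that is optimal for $g$. These choices specify one of the finitely many cones whose union is $\Gamma_m$. The profile is monotone, and by Theorem 1 and Lemma 1 it violates the other inequalities of this cone by at most $O(\log n)$. Hoffman's bound places it within $O(\log n)$ of the cone.

(b) Apply Theorem 2 to $c(A)=\lfloor\varphi(A)\rfloor+1$, defined on all nonempty sets. We have $c^*\ge\varphi^*-O(1)=\varphi-O(1)$. Hence

$$\varphi(T)-O(\log L)\le g(T)\le\varphi(T)+O(1).$$

The upper bound is attained by polynomial-time programs, and a time bound cannot decrease the complexity. •

**Corollary 1:** An inequality $\sum_Ta_T\,g(T)\le O(\log n)$ holds for all samples of size $m$ if and only if $\sum_Ta_T\,\varphi(T)\le0$ on $\Gamma_m$. For rational coefficients this is decidable.

**Proof:** **(If)** Apply Theorem 3(a).

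**(Only if)** Suppose the sum is positive at some $\varphi\in\Gamma_m$. Applying Theorem 3(b) to the multiples $L\varphi$ gives samples of length $O(L^2)$ on which the sum grows linearly in $L$.

To decide validity, solve one linear program for each cone of $\Gamma_m$. •

The next corollary is a convenient source of points in the region.

**Corollary 2:** For every cost function $c$, we have $c^*\in\Gamma_m$.

**Proof:** Apply Theorem 2 to $\lfloor Lc\rfloor+1$ for growing $L$, obtaining profiles $g_L$. By Theorem 1, $g_L(T)\le\sum_{i\in T}g_L(i)+O(\log L)$. So the functions $g_L/L$ are bounded, and a subsequence converges to some $\varphi$. By Theorem 1 and the continuity of the operation $*$, we have $\varphi\in\Gamma_m$.

By Theorem 2, $\varphi\ge c^*$ everywhere and $\varphi\le c$ on $\mathcal A$. In particular $\varphi(i)=c(i)$. It follows that every allocation for $c$, extended by zeros, is an allocation for $\varphi$. Thus $\varphi\le\varphi^*\le c^*$, and so $\varphi=c^*$. •

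## 5. Two Small Cases

### 5.1 Three Examples

**Proposition 1:** $\Gamma_3$ consists of the monotone subadditive functions that satisfy

$$\varphi(123)\le\varphi(12)+\varphi(13)+\varphi(23)-\tfrac12\big(\varphi(1)+\varphi(2)+\varphi(3)\big). \tag{6}$$

This inequality does not follow from monotonicity and subadditivity.

**Proof:** Write $\sigma=(\varphi(1)+\varphi(2)+\varphi(3))/2$.

Let $\varphi\in\Gamma_3$. If some singleton has value greater than $\sigma$, say $\varphi(3)>\sigma$, then $\varphi(23)>\sigma$, and (6) follows from $\varphi(123)\le\varphi(12)+\varphi(13)$. Otherwise put $s_{ij}=\sigma-\varphi(h)\ge0$, where $h$ is the index other than $i$ and $j$. Then $s_{ij}+s_{ih}=\varphi(i)$, so the numbers $r_{ij}=\varphi(ij)-s_{ij}$ are nonnegative. Example $i$ collects

$$(\varphi(i)-s_{ij})+(\varphi(i)-s_{ih})=\varphi(i)$$

from them in (1). They therefore form an allocation, and its total is the right side of (6).

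Conversely, let $\varphi$ be monotone and subadditive and satisfy (6). By Lemma 1, we must find a weighting of value at least $\varphi(T)$ for each nonempty $T$ and each plan for $T$. Weights not mentioned are zero.

If some $J_i$ contains a superset of $T$, take $\lambda_i=1$. This covers $|T|=1$. Suppose that no $J_i$ does. If $|T|=2$, the two families are disjoint. We give both weight 1 and use subadditivity. If $|T|=3$, there are three cases.

(a) The families are pairwise disjoint. Weights $1,1,1$ give at least $\varphi(1)+\varphi(2)+\varphi(3)$.

(b) Some family meets exactly one other. Say that $J_1$ meets $J_2$ but not $J_3$. Then $\{1,2\}\in J_1$, and $\lambda_1=\lambda_3=1$ gives at least $\varphi(12)+\varphi(3)$.

(c) Every two families meet. Then each $J_i$ consists of $\{i\}$ and the two pairs containing $i$. Weights $\frac12,\frac12,\frac12$ give the right side of (6).

In each case the value is at least $\varphi(123)$.

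Finally, the function equal to 1 on singletons and pairs and to 2 on the triple is monotone and subadditive, but violates (6). •

### 5.2 Four Examples

For three examples, the maxima in Lemma 1 could be replaced by linear inequalities. This fails from four examples on.

**Proposition 2:** $\Gamma_m$ is not convex for $m\ge4$.

**Proof:** Let $\mathcal A$ consist of the singletons and the sets $A=\{1,2,4\}$, $B=\{1,3,4\}$ and $C=\{2,3\}$. Put

$$c(1)=4,\qquad c(2)=c(3)=c(4)=c(A)=c(B)=c(C)=6,$$

and $c(i)=0$ for $i>4$. By Corollary 2, $\varphi=c^*$ lies in $\Gamma_m$.

We claim that $\varphi(123)\ge10$. Consider a plan for $\{1,2,3\}$. If two of its families are disjoint, giving both weight 1 yields at least $4+6$. Otherwise $J_1$ contains $A,B$, while $J_2$ contains $A,C$ and $J_3$ contains $B,C$. The numbers $b_i(J_i)$ are then $8,6,6$, and weights $\frac12$ yield 10. Hence $\varphi(1234)\ge10$.

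Let $\psi\in\Gamma_m$ be obtained from $\varphi$ by exchanging examples 1 and 4, and let $\chi=(\varphi+\psi)/2$. Then

$$\chi(1)=\chi(4)=5,\qquad\chi(2)=\chi(3)=\chi(A)=\chi(B)=\chi(C)=6,\qquad\chi(1234)\ge10.$$

Put $r_A=r_B=7/2$ and $r_C=5/2$. In (1), examples 1 and 4 each collect $5/2+5/2=5$. Examples 2 and 3 each collect $7/2+5/2=6$. So $\chi^*(1234)\le19/2<\chi(1234)$, and $\chi\notin\Gamma_m$. •

## 6. The Distance from Subadditivity

We now ask how much the new inequalities add to the two elementary principles.

### 6.1 Single Examples

**Theorem 4:** For every monotone subadditive $\varphi$ on the subsets of $[m]$, there is $\gamma\in\Gamma_m$ with $\varphi/2\le\gamma\le\varphi$. No constant greater than $1/2$ has this property for all $m$.

**Proof:** Put $c(i)=\varphi(i)/2$, and $c(A)=\varphi(A)$ for $|A|\ge2$. Let $\gamma=c^*$. Then $\gamma\in\Gamma_m$ by Corollary 2, and $\gamma\le\varphi$.

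Consider an allocation for $T$. Call a set $A$ with $|A|\ge2$ *active* if $r_A>c(A)-c(i)$ for some $i\in A$. An active set has $r_A\ge\varphi(A)/2$. If $i\in T$ lies in no active set, then (1) forces $r_{\{i\}}\ge\varphi(i)/2$. The active sets and these singletons cover $T$. By monotonicity and subadditivity, the total is at least $\varphi(T)/2$.

For the second assertion, let $t\ge2$ and $N=t^2$. Take $m=\binom Nt$, and index the examples by the $t$-element subsets of $[N]$. For $j\in[N]$, let $A_j$ consist of the examples whose index contains $j$. Let $\varphi(T)$ be the least number of sets $A_j$ that cover $T$. This function is monotone and subadditive, with

$$\varphi(i)=\varphi(A_j)=1,\qquad\varphi([m])=N-t+1.$$

Suppose that $\gamma\in\Gamma_m$ and $\theta\varphi\le\gamma\le\varphi$. Put $r_{A_j}=1-\theta+1/t$ for every $j$. Each example $i$ lies in $t$ of these sets and collects at least $1/t$ from each. Since $\gamma(i)\le1$, this is an allocation for $[m]$. Hence

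$$\theta(N-t+1)\le\gamma([m])\le N(1-\theta+1/t).$$

For fixed $\theta>1/2$ this fails when $t$ is large. •

### 6.2 Groups of Examples

Suppose that a sample is divided into $m$ groups of bounded size, and that we record only the complexities of unions of groups. By Theorem 1 these are monotone and subadditive up to $O(\log n)$. We show that for groups of $m+1$ examples, nothing else is true of them.

**Theorem 5:** Let $\varphi$ be monotone and subadditive on the subsets of $[m]$, and let $L\ge2$ be an integer with $\varphi([m])<L$. There is a sample of length $O(L^2)$, divided into groups $S_1,\dots,S_m$ of $m+1$ examples each, such that

$$G\Big(\bigcup_{i\in T}S_i\Big)=\varphi(T)+O(\log L)\qquad\text{for all }T\subseteq[m].$$

**Proof:** Put $d=m+1$ and index the examples by $[m]\times[d]$. Give the singleton $\{(i,j)\}$ the cost $\varphi(i)/d$. For nonempty $A\subseteq[m]$, give $A\times[d]$ the cost $\varphi(A)$. By Corollary 2 and Theorem 3(b), it suffices to show that this cost function satisfies $c^*(T\times[d])=\varphi(T)$. The upper bound is immediate.

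For the lower bound, take an allocation for $T\times[d]$. Write $r_A$ for its value on $A\times[d]$, and $\rho_i$ for its total on the singletons of group $i$. Say that $A$ *helps* $i$ if

$$i\in A\quad\text{and}\quad r_A>\varphi(A)-\varphi(i)/d.$$

Let $T_0=\{i\in T:\rho_i\ge\varphi(i)\}$. By (1), every $i\in T\setminus T_0$ is helped by some set. Choose an inclusion-minimal collection $\mathcal C$ of sets that between them help all of $T\setminus T_0$. Each $A\in\mathcal C$ helps some $i_A\in T\setminus T_0$ that no other member of $\mathcal C$ helps. The indices $i_A$ are distinct, so $|\mathcal C|\le m$.

Let $R=\sum_{B\notin\mathcal C}r_B$. We claim that for each $A\in\mathcal C$,

$$\varphi(A)\le r_A+\rho_{i_A}+R/m. \tag{7}$$

Write $i=i_A$. If $A$ is the only set that helps $i$, then (1) for any example of group $i$ gives $r_A+\rho_i\ge\varphi(A)$. Otherwise some $B\notin\mathcal C$ helps $i$. In that case

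$$R\ge r_B>\varphi(B)-\varphi(i)/d\ge m\,\varphi(i)/d,$$

and so $\varphi(A)<r_A+\varphi(i)/d<r_A+R/m$. This proves (7).

The members of $\mathcal C$ and the singletons of $T_0$ cover $T$. Therefore

$$\varphi(T)\le\sum_{A\in\mathcal C}\varphi(A)+\sum_{i\in T_0}\varphi(i)\le\sum_{A\in\mathcal C}r_A+\sum_{i\in T}\rho_i+R,$$

which is at most the total of the allocation. •

## 7. Conclusion

We asked how far the elementary bounds on constraint complexity can be improved. For a fixed number of examples, with no time bound and up to logarithmic terms, the improvement is exactly the allocation rule (1). Every profile obeys the rule, and every monotone function that obeys the rule is a profile. The region so defined has one new inequality for three examples, is not convex for four or more, and differs from the monotone subadditive cone by a factor of two in the worst case.

Two questions remain open. Our error terms grow quickly with the number of examples, and we have not described the profiles when that number is comparable to their length. Also, the program built in Theorem 1 performs an unbounded search. Every member of $\Gamma_m$ is realized by polynomial-time programs, up to logarithmic terms, but we do not know whether inequality (6) holds for polynomial-time constraint complexity.
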